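# Finite Kernels and the Proper Learning of Deterministic Two-Tape Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark's algorithm for transductions learns the total functions that have a finite kernel of residuals, and he conjectured that these include all total rational functions. We show that a relation with end markers has a finite kernel if and only if it is accepted by a deterministic two-tape automaton, and that the sizes of the two descriptions are polynomially related. The proof yields an algorithm that learns every deterministic two-tape automaton from membership and equivalence queries while conjecturing only deterministic automata. Its running time is polynomial in the number of states, the alphabet size and the length of the longest counterexample. The same results hold for automata that read one string from both ends. Finally, we show that when outputs carry an end marker, Clark's algorithm learns exactly the total functions with a deterministic graph. The conjecture is false, and it is undecidable whether a given total rational function has a finite kernel.

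## 1 Introduction

This paper is about learning relations between strings, that is, subsets of $\Sigma^*\times\Delta^*$. Clark [1] observed that many inference algorithms follow one plan. They fix what each symbol of a grammar denotes, write down the rules that might hold between these denotations, and discard those that the data refute. The plan succeeds when the target has a *finite kernel*: a finite set of symbols whose valid rules generate it. Taking residuals as denotations, he obtained an algorithm for total functions that goes beyond OSTIA [2] and returns nondeterministic transducers. He left open which functions it learns, and remarked that polynomial time per example may be too weak a notion of efficiency.

We work mainly with Angluin's minimally adequate teacher [3]. The learner may ask whether a pair belongs to the target. It may also submit a conjecture, which is either accepted or answered with a counterexample. Its total running time must be polynomial in the size of the target and the length of the longest counterexample. The learner is *proper* if all its conjectures are machines of the same kind as the target.

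Our targets are the deterministic two-tape automata of Rabin and Scott [4], in which the state decides which tape is read next. Two things make them harder to learn than ordinary automata. First, a relation usually has infinitely many residuals, and an automaton uses only a few of them. Secondly, which ones it uses depends on how it interleaves the tapes, and the data do not show this.

The closest earlier result is that of Yokomori [5], who learns these relations in polynomial time, but as *nondeterministic* two-tape automata. The difference matters. Equivalence of a nondeterministic two-tape automaton with a deterministic one is undecidable [6], whereas equivalence of two deterministic ones can be tested in polynomial time [7]. A proper query learner is known for the subclass of subsequential transducers [8], where a canonical form fixes the interleaving. Rational functions can be learned from characteristic samples as transducers with look-ahead, again through a canonical form [9].

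We prove the following.

- A relation with end markers has a finite kernel exactly when it is deterministic, and a kernel of size $n$ gives an automaton of size polynomial in $n$ and the alphabet size (Theorem 1).
- Deterministic two-tape automata are properly learnable in polynomial time (Theorem 2). As a consequence they have a canonical form computable in polynomial time.
- Both theorems carry over to linear languages read from the two ends (Theorem 3).
- Among total functions with marked outputs, Clark's algorithm learns exactly the deterministic ones (Theorem 4). These form a proper and undecidable subclass of the total rational functions (Example 1 and Theorem 5).

The main idea is geometric. A computation on a pair of strings is a monotone path in a grid. A learner that has read too far on one tape can regain the unknown path by reading the other, because in the plane it cannot cross the path without meeting it. Counting residuals tells the learner when this must have happened.

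## 2 Residual representations

We write $\lambda$ for the empty string and $\epsilon=(\lambda,\lambda)$. A pair of strings $p=(p_1,p_2)$ has length $|p|=|p_1|+|p_2|$. Pairs are concatenated componentwise, and $p$ is a *prefix* of $pz$. A *step* is a pair $(a,\lambda)$, on tape 1, or $(\lambda,a)$, on tape 2, where $a$ is a letter.

Given a relation $R$, the *residual* of $p$ is
$$\mathbf D(p)=\{z\mid pz\in R\}.$$
We call $p$ *live* if $\mathbf D(p)\neq\emptyset$. We call $p$ and $p'$ *equivalent*, written $p\equiv p'$, if they have the same residual. In that case $pz\equiv p'z$ for every $z$.

**Definition 1.** Let $F$ be a set of residuals containing $\mathbf D(\epsilon)$. A *chain* to $p$ is a sequence of pairs from $\epsilon$ to $p$, each obtained from the last by appending a step. The pair $p$ is *good* if it has a chain whose members all have their residuals in $F$. The set $F$ is a *kernel* if every pair in $R$ is good.

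If two members of such a chain are equivalent, we can delete the steps between them without changing the later residuals. So every good pair is equivalent to a good pair of length less than $|F|$.

In [1, Section 10], a kernel is a finite set $Q$ of pairs, containing $\epsilon$, for which the following rules generate $R$:

- $S\to[[\epsilon]]$;
- $[[p]]\to s[[ps]]$ for $p,ps\in Q$;
- $[[p]]\to\epsilon$ for $p\in Q\cap R$;
- the equality rules $[[p]]\leftrightarrow[[p']]$ for equivalent $p,p'\in Q$.

**Lemma 1.** *$R$ has a finite kernel in the sense of [1] if and only if it has one in the sense of Definition 1.*

*Proof.* Given $Q$, let $F$ consist of the residuals of the prefixes of its elements. If a derivation has produced $z[[p]]$, then $z\equiv p$. If it next uses $[[p]]\to s[[ps]]$, then $\mathbf D(zs')=\mathbf D(ps')\in F$ for every prefix $s'$ of $s$. So every derived pair is good.

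Given $F$, let $Q$ consist of $\epsilon$ and the live pairs of length at most $|F|$. Take a chain $p^0,\dots,p^m$ witnessing that a pair of $R$ is good, with $p^{i+1}=p^ie^i$. Choose $q^i\equiv p^i$ of length less than $|F|$, with $q^0=\epsilon$. Then $[[q^i]]\Rightarrow e^i[[q^ie^i]]\Rightarrow e^i[[q^{i+1}]]$, and $[[q^m]]\Rightarrow\epsilon$. ∎

Let $\dashv$ be a new letter, and let $\sigma=\max(|\Sigma|,|\Delta|)+1$. A *marked pair* has the form $(u{\dashv},v{\dashv})$ with $u\in\Sigma^*$ and $v\in\Delta^*$. For $T\subseteq\Sigma^*\times\Delta^*$, we write $T^\dashv$ for the corresponding set of marked pairs. Tape $t$ is *finished* in $p$ if $p_t$ contains $\dashv$.

**Definition 2.** A *deterministic two-tape automaton* (DTA) has finitely many states, an initial state and a set of accepting states. Each state is assigned a tape, and has at most one transition for each step on that tape. On a marked pair, the automaton repeatedly reads the next letter of the tape assigned to its state, for as long as it can. It accepts if it has then read the whole pair and is in an accepting state. A relation $T$ is *deterministic* if some DTA accepts exactly the marked pairs in $T^\dashv$; we then say that the DTA accepts $T$.

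These are the deterministic rational relations [10].

**Lemma 2.** *If a DTA with $m$ states accepts $T$, then $T^\dashv$ has a kernel of size at most $4m$.*

*Proof.* The prefixes read during a run form a chain. The residual of such a prefix is determined by the state reached and by which tapes are finished. ∎

## 3 Determinism

The converse is less clear, since the chain that a kernel provides may depend on letters that have not yet been read. One could buffer $|F|$ letters from each tape and delete loops from the buffers, in the manner of Jaffe's pumping lemma [11]. This uses exponentially many states, which a polynomial learner cannot afford.

In this section and the next, $R=T^\dashv$ and $F$ is a kernel of $R$ of size $n$.

### 3.1 Crossing a chain

Say that $p$ is *$t$-tight*, for $t\in\{1,2\}$, if it has a good prefix $g$ with $g_t=p_t$.

**Lemma 3.**

*(a) Every live pair is 1-tight or 2-tight.*

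*(b) A live pair in which tape 2 is finished is 1-tight.*

*(c) The 1-tight pairs with a given second component $v$ have at most $n(|v|+1)$ different residuals.*

*Parts (b) and (c) also hold with the tapes exchanged.*

*Proof.* Let $pz\in R$, and take a chain of good pairs to $pz$. Its first member $g$ with $|g_1|=|p_1|$ or $|g_2|=|p_2|$ is a prefix of $p$, which proves (a). If tape 2 is finished in $p$, then $z_2=\lambda$, so the first member with $|g_1|=|p_1|$ is a prefix of $p$. This proves (b). In (c), each pair has the form $g(\lambda,s)$ with $g$ good and $s$ a suffix of $v$. Its residual is determined by $\mathbf D(g)$ and $s$. ∎

The *$t$-successors* of $p$ are the pairs $pe$ with $e$ a step on tape $t$; there are none if that tape is finished. The *upward successors* of $p$ are its 2-successors if tape 2 is not finished, and its 1-successors otherwise.

A *column* at $c$ is a set of live, pairwise inequivalent pairs that contains $c$, and in which every other member is an upward successor of a member.

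**Lemma 4.** *Let $V$ be a column at $c$ with more than $n(|c_1|+1)$ members. Then tape 1 is not finished in $c$. If moreover $c$ is not 1-tight, then $V$ contains a good pair other than $c$.*

*Proof.* If tape 1 were finished in $c$, every member would have first component $c_1$ and would be 2-tight by Lemma 3(b). This contradicts Lemma 3(c).

Suppose that no member is 1-tight. By Lemma 3(b), tape 2 is finished in none of them, so they all have first component $c_1$. By Lemma 3(a) they are all 2-tight, and we have the same contradiction.

So let $p$ be a shortest 1-tight member. If $c$ is not 1-tight, then $p\ne c$, and $p$ is an upward successor of a member $p'$ that is not 1-tight. Tape 2 is not finished in $p'$, so $p=p'(\lambda,b)$ for a letter $b$. Let $g$ be a good prefix of $p$ with $g_1=p_1$. If $g\neq p$, then $g$ is a prefix of $p'$, which makes $p'$ 1-tight. Hence $p=g$. ∎

### 3.2 Frames

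We now give a construction that uses only comparisons of residuals. It does not need to know $F$, or which pairs are good.

Fix an integer $N\geq1$ and a set $X$ of pairs, the *experiments*. Write $p\approx p'$ if $\mathbf D(p)\cap X=\mathbf D(p')\cap X$, and call $p$ *null* if $\mathbf D(p)\cap X=\emptyset$. Equivalent pairs are related by $\approx$, and a pair that is not null is live. Fix also a finite set $B$ of pairs of length less than $N$, containing $\epsilon$. These are the *roots*.

A *frame* has a set $H_r$ for each root $r$, initially empty. The *bases* of $r$ are $r$ itself and the 1-successors of the members of $H_r$. Each base $c$ of $r$ has a set $V_{r,c}$, initially $\{c\}$, which is *full* if it has more than $2N^3$ members. The procedure **Close** applies the following rules for as long as it can.

**V** Suppose that $V_{r,c}$ is not full and $p$ is an upward successor of one of its members. If $p$ is not null, and $p\not\approx p'$ for all $p'\in B\cup V_{r,c}$, add $p$ to $V_{r,c}$.

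**H** Suppose that $V_{r,c}$ is full and $c\not\approx c'$ for all $c'\in H_r$. Add $c$ to $H_r$. If now $|H_r|>N^2$, or if tape 1 is finished in $c$, stop and report an *overflow* at $r$.

Thus we try tape 2 first, and advance on tape 1 only where tape 2 produces too many residuals. If no rule applies and there has been no overflow, the frame is *closed*.

We may enlarge $X$ and then resume **Close** on the same frame. Pairs that were distinguished remain so. In particular, the members of each $H_r$, and of each $V_{r,c}$, are always pairwise inequivalent.

The first member of $H_r$ is $r$, and each later one is a 1-successor of an earlier one. So a root has at most $\sigma N^2+1$ bases, each of length less than $N+N^2\le 2N^2$. The frame holds $O(\sigma N^5)$ pairs for each root.

**Lemma 5.** *Suppose that $N\geq n$ and that* **Close** *overflows at $r$. Then for some $c\in H_r$, the set $V_{r,c}$ contains a good pair $p$ such that $p\not\approx r'$ for every root $r'$.*

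*Proof.* Let $c\in H_r$. The members of $V_{r,c}$ other than $c$ are not null, and $c$ is a prefix of them, so all members are live. Hence $V_{r,c}$ is a column with more than $2N^3\geq n(|c_1|+1)$ members. By Lemma 4, tape 1 is not finished in $c$.

The overflow therefore means that $|H_r|>N^2\geq n(|r_2|+1)$. All members of $H_r$ have second component $r_2$. By Lemma 3(c), one of them, $c$, is not 1-tight. Lemma 4 gives a good pair $p\ne c$ in $V_{r,c}$. It was added by rule **V**, so it is distinguished from every root. ∎

From a closed frame, the procedure **Make** builds a DTA in which every state has a pair as its *name*. There are two kinds of state.

- For $c\in H_r$ there is a state $\langle r,c\rangle$, named $c$, which reads tape 1.
- If $V_{r,c}$ is not full, then for $p\in V_{r,c}$ there is a state $\langle r,c,p\rangle$, named $p$. It reads tape 2, unless that tape is finished in $p$, when it reads tape 1.

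For a base $c$ of $r$, let $\mathrm{entry}(r,c)$ be $\langle r,c,c\rangle$ if $V_{r,c}$ is not full. Otherwise let it be $\langle r,c'\rangle$, where $c'$ is the member of $H_r$ with $c'\approx c$.

The transition from $\langle r,c\rangle$ on a step $e$ on tape 1 leads to $\mathrm{entry}(r,ce)$. For an upward successor $pe$ of $p$, the transition from $\langle r,c,p\rangle$ on $e$ is given by the first of these cases that applies:

- it is undefined if $pe$ is null;
- it leads to $\langle r,c,p'\rangle$ if $pe\approx p'\in V_{r,c}$;
- it leads to $\mathrm{entry}(r',r')$ for a root $r'\approx pe$.

One of them applies because the frame is closed. The initial state is $\mathrm{entry}(\epsilon,\epsilon)$, whose name is $\epsilon$. A state is accepting if its name is in $R$.

We need only the following property of this automaton.

> (∗) Unless both tapes are finished in $p$, a state named $p$ reads a tape that is not finished in $p$. For each step $e$ on that tape, either the transition leads to a state named $p'\approx pe$, or it is undefined and $pe$ is null. There are no other transitions.

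The next argument adapts the counterexample analysis of Rivest and Schapire [12].

**Lemma 6.** *Suppose that the automaton is wrong on a marked pair $w$. Then there are a name $p$, a step $e$ and a pair $z$ with $|z|\le|w|$ such that one of the following holds:*

*(i) $pe\approx p'$ for a name $p'$, but exactly one of $pez$ and $p'z$ is in $R$;*

*(ii) $pe$ is null, but $pez\in R$.*

*They can be found with at most $|w|+1$ membership queries.*

*Proof.* Let $p^0=\epsilon,p^1,\dots,p^m$ be the names of the states in the run on $w$. Let $z^0=w,z^1,\dots,z^m$ be the unread parts, so that $z^i=e^iz^{i+1}$ for steps $e^i$. Ask whether each $p^iz^i$ is in $R$. If the answers for $i$ and $i+1$ differ, then (i) holds for $p^i$, $e^i$ and $z^{i+1}$.

Otherwise $p^mz^m\in R$ if and only if $w\in R$. If the automaton accepted, we would have $z^m=\epsilon$ and $p^m\in R$, and it would be right on $w$. So it rejects, and $p^mz^m\in R$. Then $z^m\neq\epsilon$, since otherwise it would accept.

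As $p^mz^m$ is a marked pair, some tape is not finished in $p^m$. By (∗) the last state reads such a tape, and $z^m$ is not empty on it. Write $z^m=ez$, with $e$ a step on that tape. The run has stopped, so the transition on $e$ is undefined, and (ii) holds. ∎

We call this pair $z$ **Separate**$(w)$.

**Theorem 1.** *A relation $T$ is deterministic if and only if $T^\dashv$ has a finite kernel. If $T^\dashv$ has a kernel of size $n$, then $T$ is accepted by a DTA with $O(\sigma n^6)$ states.*

*Proof.* One direction is Lemma 2. For the other, take $N=n$ and let $X$ be the set of all pairs. For each residual of a good pair, take as a root one pair of length less than $n$ with that residual, using $\epsilon$ for $\mathbf D(\epsilon)$.

By Lemma 5, **Close** cannot overflow, so it produces a closed frame with $O(\sigma n^6)$ pairs. Neither outcome of Lemma 6 is possible for this $X$. Hence the automaton is correct. ∎

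## 4 The learning algorithm

The learner does not know suitable roots, and it uses overflows to find them. By Lemma 5, an overflow yields a set of $O(N^5)$ pairs, at least one of which is good and has a new residual. The learner cannot tell which, so it keeps them all. The essential point is that their number does not depend on how many useless pairs it already holds.

One difficulty remains. The new pairs may be long, while roots must be short. We therefore keep the long pairs in a prefix-closed set $Q$ and derive the roots from them.

Form a graph whose vertices are the $\approx$-classes of $Q$. It has an edge labelled $e$ from the class of $q$ to the class of $qe$ whenever $e$ is a step and $qe\in Q$. For each vertex at distance less than $N$ from the class of $\epsilon$, the procedure **Roots** chooses a shortest path to it and returns the product of its labels. This root $r$ is *faithful* if $r\approx q$ for the members $q$ of its vertex.

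**Lemma 7.** *From an unfaithful root we can find an experiment that splits a class of $Q$. It is obtained by prefixing fewer than $N$ steps to an element of $X$.*

*Proof.* Let the root be $r=e^1\cdots e^m$, and let the $i$th edge of its path arise from $q^i,q^ie^i\in Q$. Then $\epsilon\approx q^1$, and $q^ie^i\approx q^{i+1}$ for $i<m$. Some $z\in X$ distinguishes $r$ from $q^me^m$. Consider the sequence
$$e^1\cdots e^mz,\quad q^1e^1\cdots e^mz,\quad q^2e^2\cdots e^mz,\quad\dots,\quad q^me^mz.$$
Its first and last terms differ in membership of $R$, so two consecutive terms do. Hence for some $i$, the pair $e^i\cdots e^mz$ distinguishes $q^i$ from $q^{i-1}e^{i-1}$, or from $\epsilon$ if $i=1$. ∎

We call this experiment **Repair**. All choices in Algorithm 1 are made in a fixed order. A pair that is not marked is known to lie outside $R$ without a query.

```
1   for N = 1, 2, 3, ... do
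2   |  Q ← {ε};  X ← ∅;  k ← 0
3   |  while k < N do
4   |  |  if this is the first pass, or the last pass overflowed
    |  |     or split a class of Q then
5   |  |  |  B ← Roots;  start a new frame on B
6   |  |  if some root is unfaithful then
7   |  |  |  X ← X ∪ {Repair}
8   |  |  else if Close overflows at a root r then
9   |  |  |  add to Q all prefixes of members of V(r,c), for c in H(r)
10  |  |  |  k ← k + 1
11  |  |  else
12  |  |  |  conjecture Make;  if it is accepted then return it
13  |  |  |  X ← X ∪ {Separate(w)}, where w is the counterexample
```

**Algorithm 1:** Proper learning of deterministic two-tape automata.

**Theorem 2.** *Let $T$ be accepted by a DTA with $m$ states, and let $n\le4m$ be the least size of a kernel of $T^\dashv$. Algorithm 1 returns a DTA for $T$ in time polynomial in $n$, $\sigma$ and the length $\ell$ of the longest counterexample. Every conjecture is a DTA whose size is bounded by a polynomial in $n$ and $\sigma$ alone.*

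*Proof.* We first bound the work done for one value of $N$, whether or not $N\ge n$.

An overflow adds the prefixes of $O(N^5)$ pairs, each of length $O(N^3)$. There are at most $N$ overflows, so $|Q|=O(N^{12})$ throughout. Since $|B|\le|Q|$, every frame holds $O(\sigma N^{17})$ pairs, and every conjecture has $O(\sigma N^{17})$ states.

Let $Q^*$ be the final value of $Q$. A split of a class of $Q$ increases the number of $\approx$-classes of $Q^*$, so there are at most $|Q^*|$ splits. Hence line 7 is executed at most $|Q^*|$ times, and line 5 at most $1+N+|Q^*|$ times.

Between two executions of line 5 the frame only grows. Let $U$ consist of the pairs it finally holds, their successors, and one dummy element that is always null. By Lemma 6, each execution of line 13 in this period increases the number of $\approx$-classes of $U$. So there are at most $|U|=O(\sigma^2N^{17})$ of them.

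The number of passes, and hence $|X|$, is therefore polynomial in $N$ and $\sigma$. By Lemmas 6 and 7, experiments have length at most $\ell+N|Q^*|$. Each pass thus takes polynomial time.

It remains to show that if the algorithm reaches $N=n$, it returns during that stage. Fix a kernel $F$ of size $n$. Call a residual *found* if it is the residual of a good pair in $Q$. At the start, $\mathbf D(\epsilon)$ is found. We claim that every overflow finds another.

Let $p$ be the good pair given by Lemma 5, and suppose that $p\equiv q$ for a good pair $q$ already in $Q$. Since $Q$ is prefix-closed, it contains a chain of good pairs to $q$. Equivalent pairs lie in the same vertex, so this chain visits at most $n$ vertices. The class of $q$ is therefore at distance less than $N$, and has a root $r'$. All roots are faithful when line 8 is reached, so $r'\approx q\approx p$. This contradicts Lemma 5. As line 9 adds $p$ to $Q$, the claim follows.

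There are thus at most $n-1$ overflows in this stage, and $k$ never reaches $N$. Since the number of passes is bounded, some conjecture is accepted. ∎

Because the conjectures are deterministic, the teacher can itself be an efficient algorithm. We use two published results.

- Equivalence of DTAs is decidable in polynomial time [7].
- Two inequivalent DTAs with $m$ and $m'$ states differ on a marked pair of length less than $4(m+m')$. This is the equality theorem of Harju and Karhumäki [13], applied after recording in the states which markers have been read.

**Corollary 1.** *There is a polynomial-time algorithm that maps every DTA to an equivalent DTA, such that equivalent inputs over the same alphabets give identical outputs. The output has size polynomial in $\sigma$ and the size of the smallest equivalent DTA.*

*Proof.* Run Algorithm 1, answering its queries from the given automaton. Always return the least counterexample $(u,v)$, ordered by $|u|+|v|$, then by $|u|$, and then lexicographically. The run then depends only on the relation.

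The least counterexample has polynomial length. To find it, restrict both automata to pairs with prescribed lengths and prescribed prefixes, and test equivalence. The restriction is a product with one small finite automaton for each tape, so it preserves determinism. We first determine the lengths in this way, and then the letters one at a time. ∎

## 5 Linear languages

The same geometry arises when one string is read from both ends. A *deterministic biautomaton* [14] assigns to each state the left or the right end of the unread string, and has at most one transition for each letter there. It accepts if it consumes the string and ends in an accepting state. These machines accept the even linear languages [15], which are treated in [1, Section 5.1], and the deterministic linear languages of de la Higuera and Oncina [16].

For $L\subseteq\Sigma^*$, let $R=\{(u,v)\mid u\tilde v\in L\}$, where $\tilde v$ is the reversal of $v$. The residual of $(u,v)$ carries the same information as the set $\{w\mid uw\tilde v\in L\}$, which is the denotation of a context in [1].

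Call $F$ a *linear kernel* if every $w\in L$ can be written as $u\tilde v$ for *some* good pair $(u,v)$. As in Lemma 1, a finite linear kernel corresponds to a finite kernel of contexts with linear rules and equality rules.

Nagy [17] characterises the languages of these machines by finitely many classes of prefix–suffix pairs, subject to completeness and the absence of crossing pairs. We need no condition on crossing, and we obtain polynomial bounds.

**Theorem 3.** *A language has a finite linear kernel if and only if it is accepted by a deterministic biautomaton. A biautomaton with $m$ states gives a linear kernel of size at most $m$, and a linear kernel of size $n$ gives a biautomaton with $O(\sigma n^6)$ states. Deterministic biautomata are properly learnable from membership and equivalence queries in time polynomial in $m$, $\sigma$ and $\ell$.*

*Proof.* The state reached by a biautomaton determines the residual of the pair it has read, which gives the kernel of size at most $m$.

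For the rest we repeat Sections 3 and 4 without markers. No tape is ever finished, so Lemma 3(b) is vacuous. Only two other points change.

In Lemma 3(a), let $p$ be live. Choose $w=p_1y\tilde p_2\in L$ and a good pair $(u,v)$ with $u\tilde v=w$. Since $|u|+|v|\geq|p|$, a chain of good pairs to $(u,v)$ has a first member $g$ with $|g_1|=|p_1|$ or $|g_2|=|p_2|$. Both $g_1$ and $p_1$ are prefixes of $w$, and both $g_2$ and $p_2$ are prefixes of $\tilde w$. So $g$ is a prefix of $p$.

In Lemma 6, the counterexample is a string. We write it as $u\tilde v$ so that $(u,v)$ begins with the steps taken by the run, followed by the step on which the run is stuck, if there is one. The proof then applies to $(u,v)$. ∎

## 6 Transductions

We return to total functions $\tau:\Sigma^*\to\Delta^*$, which we identify with their graphs. We write $\tau{\dashv}$ for the function $u\mapsto\tau(u){\dashv}$.

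Algorithm 2 of [1] identifies in the limit, from positive data, every total function with a finite kernel. The converse also holds. If it converges to a correct grammar, then its set of primitives stops growing. Every invalid equality rule between these primitives is eventually removed, so they form a kernel.

We will use one observation about functions. If a DTA with $m$ states accepts $\tau$, then an accepting run takes at most $m$ consecutive steps on tape 2. Otherwise two of these steps would start in the same state, and deleting the loop would give a second output for the same input.

**Theorem 4.** *For a total function $\tau$, the following are equivalent:*

*(i) $\tau$ is deterministic;*

*(ii) $\tau{\dashv}$ has a finite kernel;*

*(iii) Algorithm 2 of [1] identifies $\tau{\dashv}$ in the limit.*

*Moreover, if $\tau$ itself has a finite kernel, then it is deterministic.*

*Proof.* We have just seen that (ii) and (iii) are equivalent.

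Suppose that $\tau$ or $\tau{\dashv}$ has a finite kernel. Extend each chain by the missing markers. The residual in $\tau^\dashv$ of an old member of the chain is determined by its old residual, and the residuals of the new members are determined in turn. So $\tau^\dashv$ has a finite kernel, and Theorem 1 gives (i).

Now assume (i). Take the chain of an accepting run and omit the step that reads the input marker. Before that step, the residuals in $\tau{\dashv}$ are determined by those in $\tau^\dashv$, which take at most $4m$ values by the proof of Lemma 2. After it there are at most $m$ further steps. So only finitely many residuals occur over all runs, which proves (ii). ∎

This clarifies the relation to OSTIA. A subsequential transducer amounts to a DTA whose states on the output tape have at most one transition. Clark's algorithm also allows the output to choose between transitions. His Example 1 maps $a^i$ to $b^i$ or $c^i$ according to the parity of $i$, and there the first output letter makes the choice. A small change removes this clue and refutes the conjecture.

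*Example 1.* Let $\tau(a^i)=b^i$ for even $i$, and $\tau(a^i)=b^{2i}$ for odd $i$. This is a total rational function. For every large $k$, the residual of $(a^i,b^j)$ contains exactly one pair with input $a^k$. Its output has length $k+(i-j)$ or $2k+(2i-j)$, according to the parity of $i+k$.

The residual therefore determines $i-j$ and $2i-j$, and so it determines $i$ and $j$. All members of a chain have different residuals, so there is no finite kernel. The same argument applies to $\tau{\dashv}$.

Fischer and Rosenberg [6] showed that determinism is undecidable for rational relations. It remains so for total functions.

**Theorem 5.** *Given a transducer for a total rational function, it is undecidable whether the function is deterministic, and whether it has a finite kernel.*

*Proof.* Take a deterministic Turing machine started on a blank one-way infinite tape, in a state that is not halting. Write its configuration at time $t$ as a string $c_t$ showing the state and $t+1$ cells. Let $\omega=c_0\#c_1\#\cdots$, which is finite exactly when the machine halts.

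We can construct a sequential transducer that first writes $c_0\#$, and writes $c_{t+1}\#$ while reading $c_t\#$. After writing a halting configuration and its $\#$, it writes a letter $!$ outside the input alphabet, and nothing more. Complete it arbitrarily to a total sequential function $f$. For every prefix $u$ of $\omega$, the string $f(u)$ is longer than $u$. It is a prefix of $\omega$, or of $\omega!$ if the machine halts.

With new letters $0$ and $1$, put $\tau(u)=u0$ if $|u|$ is even and $\tau(u)=f(u)1$ if $|u|$ is odd. This function is total and rational. We show that it is deterministic exactly when the machine halts. Theorem 4 then gives the second claim, for the function $\tau{\dashv}$.

Suppose that the machine halts. Let $|u|>|\omega|$, and let $u'$ be the longest common prefix of $u$ and $\omega$. Then $u$ and $f(u)$ differ at position $|u'|+1$. A DTA stores the first $|\omega|+1$ input letters and reads the output up to that position. It then knows which of the two subsequential functions to check, and checks it together with the parity of the input. The finitely many shorter inputs are handled directly.

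Suppose that the machine does not halt, and that $\tau^\dashv$ has a finite kernel $F$. If $u$ and $v$ are prefixes of $\omega$, then $\mathbf D((u,v))$ contains a pair whose output ends in $0{\dashv}$, and one whose output ends in $1{\dashv}$. To see this, extend $u$ far enough along $\omega$, with either parity.

Fix two such pairs for each residual in $F$ that has them. Since $f$ writes boundedly many letters for each letter it reads, there is a constant $C$ such that
$$\big||u|-|v|\big|\le C\quad\text{and}\quad\big||f(u)|-|v|\big|\le C$$
whenever $u$ and $v$ are prefixes of $\omega$ and $\mathbf D((u,v))\in F$.

Let $w$ be a prefix of $\omega$ of even length. Follow a chain of good pairs to $(w{\dashv},w0{\dashv})$ until one component equals $w$. By the first inequality, every prefix $u$ of $w$ with $|u|\le|w|-C$ occurs as a first component. Hence $|f(u)|-|u|\le2C$ for every prefix $u$ of $\omega$. But for $u=c_0\#\cdots c_{t-1}\#$ this difference is $|c_t|+1$, which is unbounded. ∎

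On the class that Theorem 4 identifies, our learner improves the guarantee from polynomial time per example to polynomial time and data [18], with deterministic hypotheses. We use the simulation of a query learner due to Goldman and Mathias [19].

**Corollary 2.** *There is a polynomial-time algorithm that maps every finite sample of a function to a DTA accepting the pairs of the sample. If $\tau$ is total and is accepted by a DTA with $m$ states, then it has a sample of total length polynomial in $m$ and $\sigma$ such that the algorithm returns a DTA for $\tau$ on every sample of $\tau$ containing it.*

*Proof.* Say that a DTA $M$ *errs on* $u$ if the set of outputs it accepts with input $u$ is not $\{\tau(u)\}$. This set is accepted by a deterministic finite automaton of size polynomial in $|M|$ and $|u|$. Given $\tau(u)$, we can therefore test for an error, and compute a counterexample by a fixed rule, in polynomial time.

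Given a sample $E$, simulate Algorithm 1. Answer a membership query from $E$ if its input occurs there; otherwise stop and return a tree-shaped DTA for $E$. Answer a conjecture using the length-lexicographically least input in $E$ on which it errs. If there is none, return the conjecture. Until the simulation stops, its answers are correct for the finite relation $E$. Theorem 2, applied to that relation, bounds the time by a polynomial in $\sigma$ and the total length of $E$.

Now consider the run in which each conjecture is answered using the least input in all of $\Sigma^*$ on which it errs. By Theorem 2 the conjectures have polynomial size, so by [13] these inputs have polynomial length. Also $|\tau(u)|\le m(|u|+2)$, by the observation above. So the run takes polynomial time. Take as the sample the pairs $(u,\tau(u))$ for the inputs $u$ of its membership queries and counterexamples. On any larger sample of $\tau$, the simulation reproduces this run. ∎

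## 7 Discussion

A grammar built from residuals and equality rules looks nondeterministic, since it may interleave the two tapes differently for every pair. We have shown that, with end markers, this freedom adds no expressive power and saves at most a polynomial in size. This limits what Clark's algorithm can learn. It also allows a learner to find a deterministic automaton without recovering the interleaving that the target uses.

We have made no attempt to reduce the degrees of the polynomials, and the automata returned need not be minimal. The restriction to two tapes is more substantial. Lemma 4 relies on the plane, and with three tapes two monotone paths can pass each other without meeting. We do not know whether the polynomial bounds of Theorems 1 and 2 hold for every fixed number of tapes.
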